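\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,dsfont,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem*{remk}{Remark}

\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lead}{\rightsquigarrow}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\law}{law}

\begin{document}
\title{Products of Idempotent Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Idempotent copulas correspond to conditional expectations, and the non-atomic ones are the simplest implicit dependence copulas. We ask which copulas are finite $*$-products of idempotents. For an absolutely continuous copula with density $c\geq\delta>0$, we prove that this happens if and only if neither $x\mapsto c(x,\cdot)$ nor $y\mapsto c(\cdot,y)$ is injective on a set of full measure. In that case $O(\delta^{-2})$ factors suffice, and this order is optimal. Neither absolute continuity nor the lower bound can be omitted.

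We also show that the largest distance from a copula to the set of products of $n$ idempotents has exact order $n^{-1/2}$, in both the uniform and the Sobolev norm. For checkerboard copulas, whose densities may vanish, we give a finite necessary and sufficient condition in terms of network flows. It yields an obstruction that does not arise for products of orthogonal projections.
\end{abstract}

\section{Introduction}

Bivariate copulas form a monoid under the $*$-product of Darsow, Nguyen and Olsen \cite{DNO}, isomorphic to the monoid of Markov operators on $[0,1]$. Its idempotents are well understood. They correspond to conditional expectations, and the non-atomic ones are the copulas $C_{e,f}*C_{f,e}$, which are concentrated on the graph of $f(x)=f(y)$ \cite{DO}. Related results on idempotents are in \cite{CS,Gor,SS}. Starting from this description, Sumetkijakan \cite{Sum} characterized the copulas concentrated on a graph $f(x)=g(y)$, factorized certain self-similar copulas, and pointed to products of implicit dependence copulas as a subject for further study. If $f$ and $g$ may differ, then every copula is such a product, since it can be written as $C_{f,e}*C_{e,g}$. The real question arises for $f=g$: \emph{which copulas are finite products of idempotent copulas?} Equivalently, which Markov operators are products of conditional expectations, that is, transition operators of one sweep of a Gibbs sampler?

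For other monoids this is a classical question. Howie \cite{How} proved that every non-injective self-map of a finite set is a product of idempotent maps, and Erdos \cite{Erd} proved the same for singular square matrices. Products of orthogonal projections were characterized by Kuo and Wu \cite{KW} in finite dimension and by Oikhberg \cite{Oik} in Hilbert space. We know of no corresponding theorem for conditional expectations. Two earlier results are closest to ours. Rota's dilation \cite{Rot} represents operators of the form $TT^*$, with $T$ Markov, as compressions of conditional expectations. Komisarski \cite{Kom} used iterated conditional expectations to carry a single random variable approximately onto another one with the same law. Our problem is to produce a whole operator, and to produce it exactly.

Our main result, Theorem \ref{thm:main}, is a theorem of Howie--Erdos type for absolutely continuous copulas with density at least $\delta>0$. A product $C\neq M$ of idempotents obviously satisfies $C=P*C*Q$ for some idempotents $P,Q\neq M$. We prove that, within this class, the obvious condition is sufficient. Thus it is enough that the density have repeated rows and repeated columns on sets of arbitrarily small positive measure. At most $445\,\delta^{-2}$ factors are needed, however small these sets are, and some copulas need at least $\delta^{-2}/4$. Examples show that the equivalence fails if a singular part is allowed, and also if the density is merely positive.

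Two further results need no lower bound on the density. First, every copula is within $3n^{-1/2}$ of a product of $n$ idempotents, and this worst-case rate is sharp up to a constant (Theorem \ref{thm:approx}). Second, Theorem \ref{thm:finite} determines exactly which checkerboard copulas are products of idempotents. For transformation matrices with equal row and column sums, the same criterion determines which self-similar copulas are compressions of such products. These constructions rest on a description of compressions that is valid for all copulas (Theorem \ref{thm:general}) and on the lemma behind it. That description involves auxiliary processes, and we do not have an explicit test for an arbitrary copula.

Section \ref{sec:background} fixes notation. Section \ref{sec:compress} constructs products of conditional expectations on an enlarged probability space. In Section \ref{sec:ac} we remove the enlargement and prove the main theorem. Section \ref{sec:length} bounds the number of factors from below, and Section \ref{sec:finite} treats checkerboard and self-similar copulas.

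\section{Background on copulas and conditional expectations}\label{sec:background}

Write $I=[0,1]$, $\lambda$ for Lebesgue measure and $\sB$ for the Borel $\sigma$-algebra of $I$. Sets, functions and $\sigma$-algebras are taken modulo null sets, so every sub-$\sigma$-algebra of $\sB$ is generated by one Borel function. Random variables take values in standard Borel spaces. We write $E_\sA$ and $E_Z$ for conditional expectation given a $\sigma$-algebra $\sA$ and a random variable $Z$.

A coupling $\beta=\law(X,Y)$ has a Markov operator $T_\beta$, defined by $(T_\beta\psi)(X)=\E[\psi(Y)\mid X]$. When the marginals match, $\beta*\beta'$ is the coupling with operator $T_\beta T_{\beta'}$. A copula $C$ is the distribution function of a coupling $\mu_C$ of $\lambda$ with itself, and we put $T_C=T_{\mu_C}$. Then $T_{C*D}=T_CT_D$, the transpose satisfies $T_{C^t}=T_C^*$, and $\partial_1C(\cdot,v)=T_C\one_{[0,v]}$; see \cite{ODN}. As usual, $\Pi$, $M$ and $W$ are the independence, comonotonic and countermonotonic copulas. The Sobolev norm is given by $\norm{C}_S^2=\iint(|\partial_1C|^2+|\partial_2C|^2)$.

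For a Borel function $f$ on $I$, let $\iota_f\psi=\psi\circ f$. This is an isometry of $L^2(\law f)$ into $L^2(\lambda)$, and $\iota_f\iota_f^*=E_f$. The left invertible copulas $L=C_{e,f}$ are those with $T_L=\iota_f$ for a measure-preserving $f\colon I\to I$, and $L^t=C_{f,e}$. We call $L^t*D*L$ a \emph{compression} of $D$. It is the copula of $(f(X),f(Y))$ when $(X,Y)$ has law $\mu_D$.

A copula $P$ is idempotent if and only if $T_P=E_\sA$ for some $\sA\subseteq\sB$; see \cite{DO,Gor}. It is called \emph{non-atomic} if $\sA$ has no atoms.

\begin{remk}
Every idempotent is a product of two non-atomic idempotents. Indeed, choose functions $u,v$ that are independent and uniform on each atom of $\sA$ and vanish outside the atoms. Then $\sA\vee\sigma(u)$ and $\sA\vee\sigma(v)$ are non-atomic and conditionally independent given $\sA$, so $E_\sA=E_{\sA\vee\sigma(u)}E_{\sA\vee\sigma(v)}$. Hence, at the cost of doubling their number, all idempotent factors below can be taken to be implicit dependence copulas $C_{e,f}*C_{f,e}$.
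\end{remk}

We say that $\sA$ \emph{has diffuse fibres} if almost all conditional measures of $\lambda$ given $\sA$ are atomless. This holds if and only if some uniformly distributed function on $I$ is independent of $\sA$; such a function is obtained from the conditional distribution function. The property passes to smaller $\sigma$-algebras, and it is preserved when finitely many sets are adjoined. We use the same term on a subset of $I$ of positive measure, equipped with normalized Lebesgue measure.

Finally, we recall the transfer theorem \cite[Theorem 6.10]{Kal}. If $X'$ has the law of $X$, and $u$ is uniform and independent of $X'$, then there is a Borel function $Y'$ of $(X',u)$ with $\law(X',Y')=\law(X,Y)$.

\section{Compressions of products}\label{sec:compress}

\begin{defn}
Let $\alpha$ and $\beta$ be couplings of the same two probability measures. We write $\alpha\lead_n\beta$ if there are random variables $Z_0,\dots,Z_{n+1}$ with $\law(Z_0,Z_{n+1})=\alpha$ and
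\begin{equation}\label{eq:lead}
\int\varphi(x)\psi(y)\,d\beta(x,y)=\E\big[\varphi(Z_0)\,E_{Z_1}\cdots E_{Z_n}\psi(Z_{n+1})\big]
\end{equation}
for all bounded Borel $\varphi,\psi$. We write $\alpha\lead\beta$ if this holds for some $n\geq0$.
\end{defn}

Equation \eqref{eq:lead} is equivalent to
\begin{equation}\label{eq:lead2}
\beta=\law(Z_0,Z_1)*\law(Z_1,Z_2)*\dots*\law(Z_n,Z_{n+1}).
\end{equation}
So $\beta$ is the law of the endpoints of the Markov chain whose consecutive pairs have the same laws as those of $(Z_k)$. By repeating a variable we can always increase $n$.

\begin{prop}\label{prop:basic}
The relation $\lead$ has the following properties.
\begin{enumerate}
\item\label{b:image} If $\alpha\lead_n\beta$, then the same holds for their images under any Borel map $(x,y)\mapsto(f(x),g(y))$.
\item\label{b:glue} If $\law(U,V)\lead_m\beta$ and $\law(V,V')\lead_n\beta'$, then $\law(U,V')\lead_{m+n+1}\beta*\beta'$.
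\item\label{b:comp} A copula $C$ is a compression of a product of $n$ idempotents if and only if $\mu_M\lead_n\mu_C$.
\item\label{b:real} Let $f,g$ be Borel functions on $I$ such that $\sigma(f,g)$ has diffuse fibres. If $\law(f,g)\lead_n\beta$, then $\iota_fT_\beta\iota_g^*=E_fE_1\cdots E_nE_g$ for some conditional expectations $E_k$ on $I$.
\item\label{b:true} Suppose that $T_C=E_\sA T_CE_\sA$, where $\sA$ has diffuse fibres. If $C$ is a compression of a product of $n$ idempotents, then $C$ is a product of $n+2$ idempotents.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{b:image}: This is immediate from \eqref{eq:lead}.

\ref{b:glue}: Enlarge the probability space of $(U,V,V')$ and adjoin, by transfer, the intermediate variables of both relations. Concatenate the two sequences at $V$ and use \eqref{eq:lead2}.

\ref{b:comp}: Any sequence $Z_0,\dots,Z_{n+1}$ can be realized on $(I,\lambda)$. Its endpoints have law $\mu_M$ exactly when $Z_0=Z_{n+1}=f$ for a measure-preserving $f$. In that case \eqref{eq:lead} reads $T_C=\iota_f^*E_{Z_1}\cdots E_{Z_n}\iota_f$.

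\ref{b:real}: By transfer, the intermediate variables can be realized on $I$ itself, with $Z_0=f$ and $Z_{n+1}=g$. Then $T_\beta=\iota_f^*E_{Z_1}\cdots E_{Z_n}\iota_g$.

\ref{b:true}: Write $\sA=\sigma(f)$ and let $\beta$ be the image of $\mu_C$ under $f\times f$, so that $T_C=\iota_fT_\beta\iota_f^*$. Apply \ref{b:comp}, \ref{b:image} and \ref{b:real}.
\end{proof}

For $0<\delta\leq1$ put $N(\delta)=\lceil\delta^{-2}\rceil$. The next lemma says that repeated averaging can almost interchange two sets. Its construction is the familiar counter-current heat exchanger, versions of which appear in \cite{Kom,COK}.

\begin{lem}\label{lem:exchange}
Let $0<\delta\leq1$, let $B$ be a fair random sign, and let $\beta$ be the coupling of two fair signs that agree with probability $\delta$. Then $\law(B,B)\lead_{N(\delta)}\beta$.
\end{lem}

\begin{proof}
Let $m=\lceil\delta^{-2}/2\rceil$, so that $2m-1\leq N(\delta)$. Take $2m$ equally likely points $a_1,\dots,a_m,b_1,\dots,b_m$, with $B(a_i)=1$ and $B(b_j)=-1$. At step $t=1,\dots,2m-1$, average over each pair $\set{a_i,b_j}$ with $i+j=t+1$ and leave the other points alone.

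Consider the Markov chain with these transition operators, started at $a_i$. The first pair it enters is $\set{a_i,b_1}$. In a pair $\set{a_p,b_q}$, a fair coin selects one of the two points. If $a_p$ is selected, the next pair is $\set{a_p,b_{q+1}}$. If $b_q$ is selected, it is $\set{a_{p+1},b_q}$. The chain stops moving when an index would exceed $m$. Thus it ends at an $a$-point if and only if $H\leq m-i$, where $H$ is the number of outcomes $b$ before the $m$th outcome $a$ in a sequence of fair tosses. Since $H$ has mean $m$ and variance $2m$, the sign is preserved with probability
\[
\frac1m\sum_{i=1}^m\PP(H\leq m-i)=\frac{\E(m-H)^+}{m}=\frac{\E|H-m|}{2m}\leq\frac1{\sqrt{2m}}\leq\delta .
\]
To raise this probability to exactly $\delta$, add two points of opposite signs and suitable equal masses that are never averaged.
\end{proof}

We now show that the couplings satisfying a given implicit equation can be converted into one another, provided that the target has a conditionally independent part. Passing through an independent intermediate point, as we do in the second assertion, is an idea familiar from randomized routing \cite{VB}.

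\begin{lem}\label{lem:fibre}
Fix probability measures $\mu,\mu'$ and Borel maps $f,g$ under which they have the same image. Let $\Gamma$ be the set of couplings of $\mu$ and $\mu'$ concentrated on $\set{(x,y)\colon f(x)=g(y)}$. Let $\varpi\in\Gamma$ be the coupling whose coordinates are conditionally independent given this common value. If $0<\delta\leq1$ and $\beta\in\Gamma$ satisfies $\beta\geq\delta\varpi$, then
\begin{enumerate}
\item\label{f:one} $\varpi\lead_{N(\delta)}\beta$; and
\item\label{f:two} $\alpha\lead_{2N(\delta/2)+1}\beta$ for every $\alpha\in\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\beta=\delta\varpi+(1-\delta)\beta_0$ with $\beta_0\in\Gamma$.

\ref{f:one}: Draw the common value $Z$. Given $Z$, draw $(U_+,V_-)$ and $(U_-,V_+)$ independently from the corresponding conditional law of $\beta_0$. For each sign $b$, the pair $(U_b,V_b)$ has law $\varpi$ and the pair $(U_b,V_{-b})$ has law $\beta_0$. Let $B,Z_1,\dots,Z_n$, with $n=N(\delta)$, be as in Lemma \ref{lem:exchange} and independent of $\Xi=(U_+,U_-,V_+,V_-)$. Then $(U_B,V_B)$ has law $\varpi$. For each fixed value of $\Xi$, the operator $E_{(\Xi,Z_k)}$ acts as $E_{Z_k}$. Therefore
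\begin{align*}
&\E\big[\varphi(U_B)\,E_{(\Xi,Z_1)}\cdots E_{(\Xi,Z_n)}\psi(V_B)\big]\\
&\qquad=\frac12\sum_{b=\pm}\E\big[\delta\,\varphi(U_b)\psi(V_b)+(1-\delta)\,\varphi(U_b)\psi(V_{-b})\big]
=\int\varphi(x)\psi(y)\,d\beta .
\end{align*}

\ref{f:two}: Let $(U,V)$ have law $\alpha$ and put $Z=f(U)$. Given $Z$, let $U'$ be a copy of $U$ that is conditionally independent of $(U,V)$. Then $\law(U',V)=\varpi$. Put $\varpi'=\law(U,U')$, and define $\theta\geq\delta/2$ by $(1-\theta)^2=1-\delta$ with $\theta\le1$. By \ref{f:one},
\[
\varpi'\lead_{N(\theta)}\theta\varpi'+(1-\theta)\law(U,U),
\qquad
\varpi\lead_{N(\theta)}\theta\varpi+(1-\theta)\beta_0 .
\]
Since $\varpi'*\gamma=\varpi$ for all $\gamma\in\Gamma$, the product of the two right-hand sides is $\beta$. Apply Proposition \ref{prop:basic}(\ref{b:glue}).
\end{proof}

Taking $f$ and $g$ constant gives the following dilation theorem. It needs neither symmetry nor absolute continuity.

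\begin{cor}\label{cor:dilation}
If $\mu_C\geq\delta\mu_\Pi$ with $\delta>0$, then $C$ is a compression of a product of at most $8\delta^{-2}+3$ idempotents.
\end{cor}

By \eqref{eq:lead2}, compressions of products are the endpoint laws of Markov chains whose consecutive pairs can also be coupled into a closed loop. The next theorem shows that the Markov property can be relaxed to an inequality with any positive constant.

\begin{thm}\label{thm:general}
A copula $C$ is a compression of a finite product of idempotents if and only if there are $n\geq1$, $0<\delta\leq1$ and sequences of random variables $(Z_0,\dots,Z_n)$ and $(Z_0',\dots,Z_n')$ such that
\begin{enumerate}
\item\label{g:ends} $\law(Z_0,Z_n)=\mu_C$ and $Z_0'=Z_n'$;
\item\label{g:pairs} $\law(Z_{k-1},Z_k)=\law(Z'_{k-1},Z'_k)$ for $1\leq k\leq n$; and
\item\label{g:minor} for $0<k<n$, almost surely,
\[
\law(Z_{k+1},\dots,Z_n\mid Z_0,\dots,Z_k)\geq\delta\,\law(Z_{k+1},\dots,Z_n\mid Z_k).
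\]
\end{enumerate}
\end{thm}

\begin{proof}
Necessity, with $\delta=1$, follows from \eqref{eq:lead2} and Proposition \ref{prop:basic}(\ref{b:comp}). For sufficiency we prove by induction on $n$ that conditions \ref{g:pairs} and \ref{g:minor} alone imply $\law(Z_0',Z_n')\lead\law(Z_0,Z_n)$. For $n=1$ these laws are equal.

Let $n\geq2$ and $\pi=\law(Z_0,\dots,Z_n)$. Let $\pi^\circ$ be the law under which $(Z_0,Z_1)$ and $(Z_1,\dots,Z_n)$ keep their distributions but are conditionally independent given $Z_1$. Condition \ref{g:minor} for $k=1$ says that $\pi\geq\delta\pi^\circ$. Hence
\begin{equation}\label{eq:pi1}
\pi=(1-\delta/2)\,\pi_1+(\delta/2)\,\pi^\circ
\end{equation}
for a probability measure $\pi_1$ with $\frac12\pi\leq\pi_1\leq2\pi$. Let $(Y_0,\dots,Y_n)$ have law $\pi_1$. Then $(Y_0,Y_1)$ and $(Y_1,\dots,Y_n)$ have the same laws as $(Z_0,Z_1)$ and $(Z_1,\dots,Z_n)$, respectively. Conditional laws under $\pi_1$ are at least $\frac14$ times those under $\pi$. So the shorter sequence $((Y_0,Y_1),Y_2,\dots,Y_n)$ satisfies condition \ref{g:minor} with $\delta/4$.

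By transfer, adjoin to the primed sequence a variable $Y_0'$ with $\law(Y_0',Z_1',Z_2')=\law(Y_0,Y_1,Y_2)$. Put $U=(Z_0',Z_1')$ and $V=(Y_0',Z_1')$. The induction hypothesis, applied to the shorter sequence and to $(V,Z_2',\dots,Z_n')$, gives
\[
\law(V,Z_n')\lead\law((Y_0,Y_1),Y_n).
\]
The variables $U$ and $V$ have the same law and the same second coordinate. Let $\varpi$ be their conditionally independent coupling over that coordinate. Lemma \ref{lem:fibre}(\ref{f:two}) gives
\[
\law(U,V)\lead(1-\delta/2)\law(U,U)+(\delta/2)\,\varpi .
\]
By \eqref{eq:pi1}, the product of this last coupling with $\law((Y_0,Y_1),Y_n)$ is $\law((Z_0,Z_1),Z_n)$. Proposition \ref{prop:basic}(\ref{b:glue}) now yields $\law(U,Z_n')\lead\law((Z_0,Z_1),Z_n)$, and Proposition \ref{prop:basic}(\ref{b:image}) completes the induction.
\end{proof}

\section{Copulas with density bounded below}\label{sec:ac}

The constructions of Section \ref{sec:compress} use auxiliary randomness, which must now be found inside $I$. We begin with the case where there is enough of it on each side separately.

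\begin{prop}\label{prop:diffuse}
Suppose that $\mu_C\geq\delta\mu_\Pi$ with $\delta>0$, and that $T_C=E_\sL T_CE_\sR$, where $\sL$ and $\sR$ both have diffuse fibres. Then $C$ is a product of at most $27\delta^{-2}+7$ idempotents.
\end{prop}

\begin{proof}
Write $\sL=\sigma(f)$ and $\sR=\sigma(g)$, and let $\mu$ and $\mu'$ be the laws of $f$ and $g$. Then $T_C=\iota_fT_\beta\iota_g^*$, where $\beta$ is the image of $\mu_C$ under $f\times g$. We have $\beta=\delta\,\mu\otimes\mu'+(1-\delta)\beta_0$ for some coupling $\beta_0$.

Choose fair signs $\xi_1,\xi_1',\xi_2,\xi_2',\dots$ on $I$, in this order. Take each $\xi_k$ independent of the $\sigma$-algebra generated by $f$ and all earlier signs. Take each $\xi_k'$ independent of the one generated by $g$ and all earlier signs. This is possible because these $\sigma$-algebras have diffuse fibres. All the signs are then jointly independent, $(\xi_k)$ is independent of $f$, and $(\xi_k')$ is independent of $g$.

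From the signs $\xi_{2k}$ build a function $z$ with law $\mu$, and from the signs $\xi'_{2k}$ build a function $z'$ with law $\mu$. Each of the pairs $(f,z)$, $(z,z')$ and $(z',g)$ is independent. Each also generates a $\sigma$-algebra with diffuse fibres, because the signs with odd indices have not been used.

Define $\theta\geq\delta/3$ by $(1-\theta)^3=1-\delta$, and put
\[
\beta_1=\theta\,\mu\otimes\mu+(1-\theta)\law(f,f),\qquad
\beta_2=\theta\,\mu\otimes\mu'+(1-\theta)\beta_0 .
\]
Then $\beta=\beta_1*\beta_1*\beta_2$, so
\[
T_C=(\iota_fT_{\beta_1}\iota_z^*)(\iota_zT_{\beta_1}\iota_{z'}^*)(\iota_{z'}T_{\beta_2}\iota_g^*).
\]
Apply Lemma \ref{lem:fibre}(\ref{f:one}), with constant maps, and Proposition \ref{prop:basic}(\ref{b:real}) to each of the three factors. After merging the repeated copies of $E_z$ and $E_{z'}$, we have $3N(\theta)+4\leq27\delta^{-2}+7$ conditional expectations.
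\end{proof}

Absolute continuity enters through the next lemma, which depends on the separability of $L^1$. Let $L^1_+(\sR)$ denote the nonnegative $\sR$-measurable integrable functions on $I$.

\begin{lem}\label{lem:common}
Let $J\subseteq I$ have positive measure, let $s\colon J\to L^1_+(\sR)$ be Borel, and let $\eta>0$. There is a Borel map $m\colon J\to L^1_+(\sR)$ such that $m(x)\leq s(x)$ and $\norm{s(x)-m(x)}_1\leq\eta$ for almost every $x$, and $\sigma(m)$ has diffuse fibres in $J$.
\end{lem}

\begin{proof}
We construct increasing groups $G_k$ of $2^k$ measure-preserving transformations that act freely on $J$, with fundamental domains $J_k$, and $G_k$-invariant maps $m_k$. Start with the trivial group, $J_0=J$ and $m_0=s$.

By separability, $J_k$ can be partitioned into countably many sets, on each of which the values of $m_k$ have diameter at most $\eta2^{-k-1}$. Split each of these sets into two halves of equal measure. Let $\tau$ be a measure-preserving involution of $J_k$ that exchanges the two halves of each set, and let $J_{k+1}$ be the union of the first halves. Extend $\tau$ to $J$ by $\tau(\gamma x)=\gamma\tau(x)$ for $\gamma\in G_k$ and $x\in J_k$. Let $G_{k+1}$ be generated by $G_k$ and $\tau$, and put
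\[
m_{k+1}(x)=\min\big(m_k(x),m_k(\tau x)\big).
\]
Then $m_{k+1}$ is $G_{k+1}$-invariant and $\norm{m_k(x)-m_{k+1}(x)}_1\leq\eta2^{-k-1}$.

The decreasing limit $m$ of the $m_k$ satisfies both inequalities and is invariant under every $G_k$. Almost every conditional measure given $m$ is therefore invariant under every $G_k$. Its atoms have mass at most $2^{-k}$ for all $k$, so it has none.
\end{proof}

The following lemma turns any repetition among the rows of a density into diffuse fibres on the whole interval, using only three idempotents.

\begin{lem}\label{lem:spread}
Let $C$ be absolutely continuous with density $c\geq\delta>0$. Suppose that $T_C=E_\sL T_CE_\sR$ with $\sL\neq\sB$. Then $T_C=E_1E_2E_3T_D$, where the $E_k$ are conditional expectations, $D$ is an absolutely continuous copula with density at least $\delta/2$, and $T_D=E_{\sL'}T_DE_\sR$ for some $\sL'$ with diffuse fibres.
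\end{lem}

\begin{proof}
Let $\cD$ be the set of probability densities in $L^1_+(\sR)$. Put $\kappa=\delta/2$ and write
\[
c(x,\cdot)=\kappa\one+(1-\kappa)\,r_0(x).
\]
The map $r_0\colon I\to\cD$ is $\sL$-measurable, $r_0\geq\kappa\one$, and $\int r_0\,d\lambda=\one$. Integrals and conditional expectations of such maps are taken in the sense of Bochner. It suffices to write $r_0=E_1E_2E_3r_3$, where $r_3\colon I\to\cD$ generates a $\sigma$-algebra with diffuse fibres. Indeed, then $\int r_3\,d\lambda=\one$, and $\kappa\one+(1-\kappa)r_3(x)$ are the rows of the density of the required copula $D$.

We use the following observation three times. Let $r\colon I\to\cD$ be $\sA$-measurable, let $S\in\sB$, and let $a\colon S\to\cD$ satisfy $E_\sA(\one_Sa)\leq r$. Then
\begin{equation}\label{eq:extend}
r'=a\ \text{ on }S,\qquad
r'=\frac{r-E_\sA(\one_Sa)}{1-E_\sA\one_S}\ \text{ on }I\setminus S
\end{equation}
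defines a map $r'\colon I\to\cD$ with $E_\sA r'=r$. To check this, note that $E_\sA\one_S<1$ almost everywhere outside $S$. Where $E_\sA\one_S=1$, the two probability densities $E_\sA(\one_Sa)\leq r$ must coincide.

\emph{Step 1: diffuse fibres on a small set.} Take $J_0\in\sB\setminus\sL$. For some $0<\eta<1$, the set $J=J_0\cap\set{E_\sL\one_{J_0}\leq1-\eta}$ has positive measure. Moreover $E_\sL\one_J\leq1-\eta$, and in particular $\lambda(J)<1$. Apply Lemma \ref{lem:common} on $J$ to $r_0-\kappa\one$, and put $a=(m+\kappa\one)/\norm{m+\kappa\one}_1$. Then
\[
\kappa\one\leq a\leq\frac{r_0}{1-\eta},
\]
and $\sigma(a)$ has diffuse fibres in $J$. It follows that $E_\sL(\one_Ja)\leq r_0$. So \eqref{eq:extend} gives $r_1$ with $r_1=a$ on $J$ and $E_1r_1=r_0$, where $E_1=E_\sL$.

\emph{Step 2: a copy of every row inside $J$.} Choose uniform functions $u,u'$ on $J$ such that $a,u,u'$ are independent there. Let $J'=\set{x\in J\colon u(x)\leq\kappa}$, and define $a'(x)=r_1(u(x)/\kappa)$ on $J'$. Let $E_2$ be conditional expectation given $(\one_J,r_1)$. By independence,
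\[
E_2(\one_{J'}a')=\kappa\int r_1\,d\lambda=\kappa\one\leq r_1\quad\text{on }J,
\]
and $E_2(\one_{J'}a')=0$ outside $J$. So \eqref{eq:extend} gives $r_2$ with $E_2r_2=r_1$. We have $r_2=a'$ on $J'$ and $r_2=r_1$ on $I\setminus J$. On $J$, the map $r_2$ is a function of $(a,u)$.

\emph{Step 3: diffuse fibres everywhere.} For every Borel set $\mathcal{G}\subseteq\cD$,
\[
\lambda\big(J'\cap\set{r_2\in\mathcal{G}}\big)=\lambda(J')\,\lambda\set{r_1\in\mathcal{G}}
\geq\lambda(J')\,\lambda\big(\set{r_2\in\mathcal{G}}\setminus J\big).
\]
Hence $E_3=E_{r_2}$ satisfies $E_3\one_{I\setminus J}\leq1-\eta'$, where $\eta'=\lambda(J')/(1+\lambda(J'))$. Apply Lemma \ref{lem:common} on $I\setminus J$ to $r_2$ and $\eta'$, and normalize the result. This gives $a''\colon I\setminus J\to\cD$ such that $a''\leq r_2/(1-\eta')$ and $\sigma(a'')$ has diffuse fibres in $I\setminus J$. A last use of \eqref{eq:extend} gives $r_3$ with $E_3r_3=r_2$ and $r_3=a''$ on $I\setminus J$.

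On $J$, the map $r_3$ is a function of $r_2$, hence of $(a,u)$, so it is independent of $u'$. On $I\setminus J$ it is also independent of some uniform function. Together these two functions form a uniform function on $I$ that is independent of $r_3$.
\end{proof}

\begin{thm}\label{thm:main}
Let $C$ be an absolutely continuous copula with density $c\geq\delta>0$. The following are equivalent.
\begin{enumerate}
\item\label{m:prod} $C$ is a finite product of idempotent copulas.
\item\label{m:alg} $C=P*C*Q$ for some idempotent copulas $P\neq M$ and $Q\neq M$.
\item\label{m:inj} Neither of the maps $x\mapsto c(x,\cdot)$ and $y\mapsto c(\cdot,y)$ from $I$ to $L^1$ is injective on a set of full measure.
\item\label{m:len} $C$ is a product of at most $445\,\delta^{-2}$ idempotent copulas.
\end{enumerate}
\end{thm}

\begin{proof}
\ref{m:prod} $\Rightarrow$ \ref{m:alg}: Delete the factors equal to $M$. Since $C\neq M$, some remain. Let $P$ be the first and $Q$ the last.

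\ref{m:alg} $\Leftrightarrow$ \ref{m:inj}: Statement \ref{m:alg} amounts to $C=P*C$ and $C=C*Q$. Now $T_C=E_\sA T_C$ if and only if $x\mapsto c(x,\cdot)$ is $\sA$-measurable. A Borel map generates $\sB$ modulo null sets if and only if it is injective on a set of full measure. The same argument applies to $C^t$.

\ref{m:alg} $\Rightarrow$ \ref{m:len}: Write $T_P=E_\sL$ and $T_Q=E_\sR$. Lemma \ref{lem:spread} gives $T_C=E_1E_2E_3T_D$, where $T_{D^t}=E_\sR T_{D^t}E_{\sL'}$ and $\sL'$ has diffuse fibres. Since $\sR\neq\sB$, the lemma applies again to $D^t$. Taking adjoints, we obtain
\[
T_C=E_1E_2E_3\,T_{D'}\,E_4E_5E_6 .
\]
Here $D'$ has density at least $\delta/4$, and $T_{D'}=E_{\sL'}T_{D'}E_{\sR'}$, where both $\sL'$ and $\sR'$ have diffuse fibres. By Proposition \ref{prop:diffuse}, the total number of factors is at most $432\,\delta^{-2}+13\leq445\,\delta^{-2}$.

\ref{m:len} $\Rightarrow$ \ref{m:prod} is trivial.
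\end{proof}

\begin{exam}
The Farlie--Gumbel--Morgenstern copula $C$ with density $1+\theta(1-2x)(1-2y)$, where $0<|\theta|<1$, has a Markov operator of rank two. Its rows are distinct, so it is not a product of idempotents. Now let $T_P$ average over $[0,\varepsilon]$ and act as the identity elsewhere. For every $\varepsilon>0$, the copula $P*C*P$ is a product of at most $445(1-|\theta|)^{-2}$ idempotents.
\end{exam}

\begin{exam}\label{exam:singular}
Absolute continuity cannot be omitted from Theorem \ref{thm:main}. Let $J=[0,\frac12]$ and $\bar x=\frac12-x$. Let $D$ be the copula that sends $x\in J$ to $\bar x$ and sends each point outside $J$ to a uniform point outside $J$. Then $C=\delta\Pi+(1-\delta)D$ satisfies $\mu_C\geq\delta\mu_\Pi$. It also satisfies statement \ref{m:alg}, with $P=Q$ averaging over $I\setminus J$. We show that $C$ is not a product of idempotents when $\delta<\frac14$.

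Suppose that $T_C=E_1\cdots E_n$. Let $X_0,\dots,X_n$ be the Markov chain with uniform marginals and these transition operators, and let $p_k(z,\cdot)$ be the law of $X_0$ given $X_k=z$. Since $E_k$ is self-adjoint, $p_k=E_kp_{k-1}$. Therefore $p_k(X_{k-1},\cdot)=p_k(X_k,\cdot)$ almost surely. Put $o_k(x)=p_k(x,\set{x})$. This equals $\PP(X_k=x\mid X_0=x)$, because both are the density of the measure $S\mapsto\PP(X_0=X_k\in S)$.

We have $o_0=1$ and $o_n=0$. Let $k=k(x)$ be the first index with $o_k(x)<\frac12$. Given $X_0=x$, the event $X_{k-1}=x$ has probability at least $\frac12$, and on it $p_k(X_k,\set{X_0})=o_k(x)<\frac12$. So the event
\[
H=\big\{X_0\in J,\ \min\nolimits_kp_k(X_k,\set{X_0})<\tfrac12\big\}
\]
has probability at least $\frac14$. The event $G=\set{X_n\in J,\ X_0=\bar X_n}$ has probability $(1-\delta)/2$ and lies in $\set{X_0\in J}$. Hence $\PP(G\cap H)\geq\frac14-\frac\delta2$.

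On $\set{X_n\in J}$ we have $\zeta_k:=\PP(G\mid X_k,\dots,X_n)=p_k(X_k,\set{\bar X_n})$. Thus $G\cap H$ is contained in $H'=\set{X_n\in J,\ \min_k\zeta_k<\frac12}$. Splitting $H'$ according to the largest $k$ with $\zeta_k<\frac12$ gives
\[
\PP(G\cap H')\leq\PP(H'\setminus G)\leq\PP(X_n\in J)-\PP(G)=\delta/2 .
\]
The two estimates force $\delta\geq\frac14$.
\end{exam}

\section{The number of factors}\label{sec:length}

The $\sigma$-algebras associated with a copula in \cite{Sum} are defined through the equation $T_C\one_S=\one_R$. For a product of idempotents this equation forces $S=R$. The next theorem is a quantitative version of this fact. Its proof is in the spirit of estimates for the variation of bounded martingales \cite{MZ}.

\begin{thm}\label{thm:lower}
If $C$ is a product of $n\geq1$ idempotents, or a compression of such a product, then
\[
\norm{T_C\one_S-\one_R}_1\geq\frac{\lambda(S\triangle R)}{4\sqrt n}\qquad\text{for all }S,R\in\sB .
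\]
\end{thm}

\begin{proof}
The left-hand side equals $\lambda(S)+\lambda(R)-2\mu_C(R\times S)$. By taking preimages of $S$ and $R$, we may therefore assume that $T_C=E_n\cdots E_1$.

Put $h_0=\one_S$, $h_k=E_kh_{k-1}$, $d_k=h_{k-1}-h_k$ and $\varepsilon=\norm{h_n-\one_R}_1$. Let $q(s)=s(1-s)$ and $v_k=\int q(h_k)\,d\lambda$. Since $d_k$ is orthogonal to $h_k$ and to $\one$,
\begin{equation}\label{eq:q}
\int q(h_k+td_k)\,d\lambda=v_k-t^2\norm{d_k}_2^2\qquad(0\leq t\leq1).
\end{equation}
The case $t=1$ shows that $0=v_0\leq v_1\leq\dots\leq v_n=\sum_k\norm{d_k}_2^2$. Also $v_n\leq\varepsilon$, because $q(s)\leq\min(s,1-s)$.

Let $\Psi(s)=\int_0^s\sqrt{q}$. This function is $\frac12$-Lipschitz on $I$, and $\Psi(1)=\pi/8$. By \eqref{eq:q} and the Cauchy--Schwarz inequality,
\[
\norm{\Psi(h_{k-1})-\Psi(h_k)}_1
\leq\int_0^1\!\!\int|d_k|\sqrt{q(h_k+td_k)}\,d\lambda\,dt
\leq\sqrt\varepsilon\,\norm{d_k}_2 .
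\]
Since $\sum_k\norm{d_k}_2\leq\sqrt{n\varepsilon}$, we get
\[
\frac\pi8\,\lambda(S\triangle R)=\norm{\Psi(\one_S)-\Psi(\one_R)}_1
\leq\varepsilon\sqrt n+\frac\varepsilon2\leq\frac32\,\varepsilon\sqrt n .
\]
The result follows because $\pi/12>1/4$.
\end{proof}

\begin{exam}
The order $\delta^{-2}$ in Theorem \ref{thm:main} and Corollary \ref{cor:dilation} is optimal. Let $S=[0,\frac12]$ and $R=I\setminus S$. Let $C$ have density $\delta$ on $S^2\cup R^2$ and $2-\delta$ elsewhere. Then $C$ is a product of idempotents, and $\norm{T_C\one_S-\one_R}_1=\delta/2$. So at least $\delta^{-2}/4$ factors are required.
\end{exam}

\begin{exam}
In Theorem \ref{thm:main}, the bound $c\geq\delta$ cannot be weakened to $c>0$. Partition $I$ into intervals $S_m,R_m$ of length $2^{-m-1}$, for $m\geq1$. Let $b=1/m$ on $S_m\cup R_m$, and put
\[
c(x,y)=\frac{b(x)b(y)}{\int b\,d\lambda}+\sum_{m\geq1}\Big(1-\frac1m\Big)2^{m+1}\big(\one_{S_m\times R_m}+\one_{R_m\times S_m}\big)(x,y).
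\]
This is a positive copula density whose rows and columns are constant along each of the intervals. But $\norm{T_C\one_{S_m}-\one_{R_m}}_1\leq\lambda(S_m\triangle R_m)/m$ for every $m$. So $C$ is not even a compression of a finite product of idempotents.
\end{exam}

\begin{thm}\label{thm:approx}
Let $\mathcal{P}_n$ be the set of products of $n\geq1$ idempotent copulas, and let $\norm{\cdot}$ be either the uniform norm or the Sobolev norm. Then
\[
\frac1{8\sqrt n}\leq\sup_C\,\inf_{D\in\mathcal{P}_n}\norm{C-D}<\frac3{\sqrt n},
\]
where the supremum is over all copulas.
\end{thm}

\begin{proof}
Every copula $C$ satisfies $\norm{C-\Pi}_\infty\leq\frac14$ and $\norm{C-\Pi}_S^2\leq2\int_0^1v(1-v)\,dv=\frac13$. Since $\Pi\in\mathcal{P}_n$, this gives the upper bound for $n<13$.

Let $n\geq13$ and $\delta=\sqrt{13/n}$. Let $\sA_m$ be generated by the dyadic intervals of length $2^{-m}$, and define $C_m$ by $T_{C_m}=E_{\sA_m}T_CE_{\sA_m}$. By martingale convergence, $T_{C_m}\to T_C$ and $T_{C_m}^*\to T_C^*$ strongly, so $C_m\to C$ in both norms. By Corollary \ref{cor:dilation} and Proposition \ref{prop:basic}(\ref{b:true}), the copula $(1-\delta)C_m+\delta\Pi$ is a product of at most $8\delta^{-2}+5\leq n$ idempotents. Its distance from $C_m$ is at most $\delta/\sqrt3=\sqrt{13/(3n)}$.

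For the lower bound take $C=W$, and let $D\in\mathcal{P}_n$. Theorem \ref{thm:lower} gives
\[
\norm{\partial_1D(\cdot,v)-\partial_1W(\cdot,v)}_1=\norm{T_D\one_{[0,v]}-\one_{[1-v,1]}}_1\geq\frac{\min(v,1-v)}{2\sqrt n}.
\]
Squaring and integrating over $v$ yields $\norm{D-W}_S^2\geq1/(48n)$. For $v=\frac12$ the left-hand side equals $2D(\frac12,\frac12)$, while $W(\frac12,\frac12)=0$. So $\norm{D-W}_\infty\geq1/(8\sqrt n)$.
\end{proof}

\section{Checkerboard and self-similar copulas}\label{sec:finite}

Let $A=[a_{ij}]$ be a $k\times k$ matrix, $k\geq2$, with nonnegative entries of total sum one. We call $A$ a \emph{balanced transformation matrix} if $\sum_ja_{ij}=\sum_ja_{ji}=p_i>0$ for each $i$. Divide $I$ into consecutive intervals $I_i$ of lengths $p_i$. The \emph{checkerboard copula} $[A](\Pi)$ spreads the mass $a_{ij}$ uniformly over $I_i\times I_j$. Every copula whose density is constant on the cells of a finite grid has this form, after both partitions are replaced by a common refinement.

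Subdividing each interval repeatedly in the proportions $p_i$ gives a digit expansion that identifies $(I,\lambda)$ with $(\set{1,\dots,k},p)^{\mathbb N}$. The \emph{self-similar copula} $C_A$ of \cite{FNR} is the copula of two numbers whose successive pairs of digits are independent with law $A$.

\begin{defn}
A \emph{network} is a finite acyclic directed graph with sources $s_1,\dots,s_k$ and sinks $t_1,\dots,t_k$. Its other vertices are called \emph{inner}. A \emph{route} is a directed path from a source to a sink, and every vertex is assumed to lie on a route. The network \emph{realizes} $A$ if there are two weight functions $w>0$ and $w'\geq0$ on the set of all routes such that
\begin{enumerate}
\item the routes from $s_i$ to $t_j$ have total $w$-weight $a_{ij}$;
\item $w'$ vanishes on the routes from $s_i$ to $t_j$ whenever $i\neq j$; and
\item the routes through any given edge have the same total weight under $w$ as under $w'$.
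\end{enumerate}
\end{defn}

\begin{thm}\label{thm:finite}
For a balanced $k\times k$ transformation matrix $A$, the following are equivalent.
\begin{enumerate}
\item\label{n:check} $[A](\Pi)$ is a finite product of idempotent copulas.
\item\label{n:self} $C_A$ is a compression of a finite product of idempotent copulas.
\item\label{n:net} Some network realizes $A$.
\item\label{n:small} Some network with at most $4^k$ inner vertices realizes $A$.
\end{enumerate}
In particular, for rational $A$ these properties can be decided by solving finitely many systems of linear inequalities.
\end{thm}

\begin{proof}
Regard $A$ as a coupling of $p$ with itself, and let $\Delta$ be the diagonal coupling. We show that each statement is equivalent to $\Delta\lead A$.

Each of \ref{n:check} and \ref{n:self} implies $\Delta\lead A$, by Proposition \ref{prop:basic}(\ref{b:comp}) and (\ref{b:image}) applied to the first digit. Conversely, suppose that $\Delta\lead_nA$. Proposition \ref{prop:basic}(\ref{b:real}), with $f=g$ the first digit, gives \ref{n:check}. Taking countably many independent copies of the sequence in \eqref{eq:lead2} gives $\Delta^{\otimes\mathbb N}\lead_nA^{\otimes\mathbb N}$. This says that $\mu_M\lead_n\mu_{C_A}$, which is \ref{n:self}.

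\emph{Statement \ref{n:net} implies $\Delta\lead A$.} Give height $0$ to the sources, distinct heights $1,\dots,n-1$ to the inner vertices, and height $n$ to the sinks, so that height increases along edges. Both $w$ and $w'$ have total mass one. For a random route with law $w$, let $Z_l$ be its vertex of height $l$ if it has one. Otherwise let $Z_l$ be its edge that passes over height $l$. Define $Z_l'$ in the same way from $w'$, and identify both $s_i$ and $t_i$ with $i$.

The pair $(Z_{l-1},Z_l)$ is determined by the unique edge of the route that leads from height at most $l-1$ to height at least $l$. So it has the same law as $(Z'_{l-1},Z'_l)$. Given $Z_l$, every possible past and every possible future combine into a route, and this route has positive $w$-weight. Since there are finitely many routes, condition \ref{g:minor} of Theorem \ref{thm:general} holds for some $\delta>0$. The induction in the proof of that theorem gives $\Delta\lead A$.

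\emph{The relation $\Delta\lead A$ implies \ref{n:small}.} By \eqref{eq:lead2}, there are a Markov chain $(Z_0,\dots,Z_n)$ with $\law(Z_0,Z_n)=A$ and a sequence $(Z'_0,\dots,Z'_n)$ with $Z_0'=Z_n'$, whose consecutive pairs have the same laws. Define $\rho_l(z)=(S_l(z),R_l(z))$ by
\[
S_l(z)=\set{i\colon\PP(Z_0=i\mid Z_l=z)>0},\qquad
R_l(z)=\set{j\colon\PP(Z_n=j\mid Z_l=z)>0}.
\]
By the Markov property, $\PP(Z_0=i\mid Z_{l+1})$ is the conditional expectation of $\PP(Z_0=i\mid Z_l)$ given $Z_{l+1}$. So where the former vanishes, the latter vanishes almost surely. Together with the time-reversed statement, this gives
\begin{equation}\label{eq:monotone}
S_l(Z_l)\subseteq S_{l+1}(Z_{l+1})\quad\text{and}\quad R_l(Z_l)\supseteq R_{l+1}(Z_{l+1})\qquad\text{a.s.}
\end{equation}
These inclusions involve only consecutive pairs, so they also hold for the primed sequence.

To a trajectory assign the path
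\[
s_{Z_0},\ \rho_0(Z_0),\ \dots,\ \rho_n(Z_n),\ t_{Z_n},
\]
with repetitions deleted. Keep the edges that are used with positive probability. By \eqref{eq:monotone} they form an acyclic graph, with at most $4^k$ inner vertices. An inner edge $(\rho,\rho')$ is used with probability $\sum_l\PP(\rho_l(Z_l)=\rho,\ \rho_{l+1}(Z_{l+1})=\rho')$. The first and last edges depend only on $Z_0$ and $Z_n$, respectively. Hence every edge is used with the same probability by both sequences. Let $w'$ be the law of the path of the primed sequence.

It remains to find a strictly positive $w$. Let $\phi_{ij}(e)$ be the probability that $Z_0=i$, $Z_n=j$ and the path of the chain uses $e$. This is a flow of value $a_{ij}$ from $s_i$ to $t_j$. Let $\gamma$ be any route from $s_i$ to $t_j$. We claim that $\phi_{ij}>0$ on all its edges. By monotonicity along edges, every inner vertex $(S,R)$ of $\gamma$ has $i\in S$ and $j\in R$. In particular $j\in R_0(i)$, so $a_{ij}>0$, and $\phi_{ij}=a_{ij}$ on the first and last edges of $\gamma$. For an inner edge $(\rho,\rho')$ of $\gamma$, the event $\set{\rho_l(Z_l)=\rho,\ \rho_{l+1}(Z_{l+1})=\rho'}$ has positive probability for some $l$. On this event,
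\[
\PP(Z_0=i,\,Z_n=j\mid Z_l,Z_{l+1})=\PP(Z_0=i\mid Z_l)\,\PP(Z_n=j\mid Z_{l+1})>0 .
\]
This proves the claim.

Now run a random walk from $s_i$ that leaves each vertex along an edge chosen with probability proportional to $\phi_{ij}$. Let $w(\gamma)$ be $a_{ij}$ times the probability that this walk follows $\gamma$. Then $w(\gamma)>0$. By conservation of flow, the routes from $s_i$ to $t_j$ have total weight $a_{ij}$, and those through $e$ have total weight $\phi_{ij}(e)$. So the network realizes $A$.

Finally, \ref{n:small} $\Rightarrow$ \ref{n:net} is trivial.
\end{proof}

The criterion contains an obstruction of cohomological type.

\begin{cor}\label{cor:cocycle}
Let $A$ be balanced, and suppose that $[A](\Pi)$ is a product of idempotents. Then $a_{ii}>0$ for all $i$. Moreover, $\sum_{i,j}a_{ij}\,\omega(i,j)=0$ for every real function $\omega$ such that
\begin{equation}\label{eq:cocycle}
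\omega(i,j)=\omega(i,h)+\omega(h,j)\qquad\text{whenever }a_{ih}a_{hj}a_{ij}>0 .
\end{equation}
\end{cor}

\begin{proof}
Take a network that realizes $A$. Since $w>0$, we have $a_{ij}>0$ whenever there is a route from $s_i$ to $t_j$. Each vertex $v$ lies on a route of positive $w'$-weight, which leads from $s_{h(v)}$ to $t_{h(v)}$ for some index $h(v)$. Necessarily $h(s_i)=h(t_i)=i$. Thus $a_{ii}>0$, and \eqref{eq:cocycle} gives $\omega(i,i)=0$.

Let $\gamma$ be a route from $s_i$ to $t_j$, and let $(v,v')$ be one of its edges. There are routes from $s_i$ to $t_{h(v)}$, from $s_{h(v)}$ to $t_{h(v')}$, and from $s_i$ to $t_{h(v')}$. So
\[
\omega(i,h(v'))=\omega(i,h(v))+\omega(h(v),h(v')).
\]
Summing along $\gamma$ gives $\omega(i,j)=\sum_{(v,v')\in\gamma}\omega(h(v),h(v'))$. The mean of the right-hand side is the same under $w$ and $w'$. The mean of the left-hand side is $\sum a_{ij}\omega(i,j)$ under $w$ and $0$ under $w'$.
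\end{proof}

\begin{cor}\label{cor:triangle}
Let $A$ be a balanced transformation matrix.
\begin{enumerate}
\item If $A$ is symmetric, then $[A](\Pi)$ is a product of idempotents if and only if all $a_{ii}$ are positive.
\item Suppose that the graph joining $i\neq j$ when $a_{ij}+a_{ji}>0$ has no triangle. Then $[A](\Pi)$ is a product of idempotents if and only if $A$ is symmetric and all $a_{ii}$ are positive.
\end{enumerate}
\end{cor}

\begin{proof}
A positive diagonal is necessary by Corollary \ref{cor:cocycle}. If there is no triangle, then two of the three indices in \eqref{eq:cocycle} coincide. So every antisymmetric $\omega$ satisfies \eqref{eq:cocycle}, and Corollary \ref{cor:cocycle} forces $A$ to be symmetric.

Conversely, let $A$ be symmetric with positive diagonal. For each pair $\set{i,j}$ with $i\neq j$ and $a_{ij}>0$, take an inner vertex with edges from $s_i,s_j$ and edges to $t_i,t_j$. Add the direct edges $s_i\to t_i$. For a small $\varepsilon>0$, give the route $s_i\to\set{i,j}\to t_j$ the weights $w=a_{ij}$ and $w'=0$. Give the route $s_i\to\set{i,j}\to t_i$ the weights $w=\varepsilon$ and $w'=a_{ij}+\varepsilon$. On $s_i\to t_i$, let $w=w'$ be the remaining part of $a_{ii}$. This network realizes $A$.
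\end{proof}

\begin{exam}
With indices modulo $4$, let $a_{ii}=\frac18$, $a_{i,i+1}=\frac1{12}$, $a_{i,i-1}=\frac1{24}$ and $a_{i,i+2}=0$. Put $C=[A](\Pi)$. On the four-dimensional space of step functions, $T_C$ is normal with eigenvalues $1$, $\frac12\pm\frac16\sqrt{-1}$ and $0$. It vanishes on the orthogonal complement. By \cite{KW}, the direct sum of an identity matrix and a singular strict contraction is a product of orthogonal projections. So $T_C$ is a product of orthogonal projections on complex $L^2$.

However, the graph of $A$ is a $4$-cycle and $A$ is not symmetric. By Corollary \ref{cor:triangle} and Theorem \ref{thm:finite}, $C$ is not a product of idempotent copulas, and $C_A$ is not a compression of one. On the other hand, $C*C$ is a checkerboard copula with positive density, so it is such a product by Theorem \ref{thm:main}.
\end{exam}

\end{document}
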